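# Is it Only Bayes that Meets Bernstein? A Classification of Divergences with Fast Rates in Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riou, Alquier and Chérief-Abdellatif showed that the PAC-Bayes objective of the Gibbs algorithm, seen as a function of the prior, satisfies Bernstein's condition in every task environment. The prior can therefore be learned from $T$ tasks at a cost $O(1/T)$. We ask which divergences keep this property when they replace the Kullback–Leibler (KL) divergence in the objective. We show that the property is necessary for the rate $1/T$, and that it is equivalent to a chain rule inequality. We then classify the two classical families of divergences. Among $f$-divergences, only the multiples of KL have the property. For any other, no meta-learner beats $1/\sqrt T$ once the tasks are large enough. Among additive divergences, exactly the mixtures of Rényi divergences with orders in $(0,1]$ and finite total weight have it, and this weight determines the cost up to universal constants. In particular, the objectives given by McAllester's bound, by the $\chi^2$ divergence and by Rényi divergences of order above one all have slow rates.

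**Keywords:** Bernstein's condition, meta-learning, PAC-Bayes bounds, $f$-divergences, Rényi divergences, minimax lower bounds.

## 1. Introduction

Meta-learning uses data from past tasks to prepare for a new one (Baxter, 2000). In the PAC-Bayes approach, past experience is stored in a prior (Pentina and Lampert, 2014; Amit and Meir, 2018; Rothfuss et al., 2021). Within a task, the learner minimizes the empirical risk plus a divergence to the prior. Across tasks, it looks for a prior that makes this minimum small.

The usual divergence is KL, which gives the Gibbs posterior. Many alternatives have been proposed. There are PAC-Bayes bounds based on Rényi divergences (Bégin et al., 2016) and on $f$-divergences (Alquier and Guedj, 2018). The resulting posteriors have been studied for unbounded losses (Alquier, 2021) and misspecified priors (Knoblauch et al., 2022). Even the classical bound of McAllester (1999) penalizes by a square root of KL.

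These choices are usually compared on a single task, with a given prior. When the prior is learned, one should also ask how many tasks each divergence needs.

## 2. Approach and Contributions

Bernstein's condition bounds the second moment of an excess loss by a multiple of its mean, and is the standard route to fast rates (Bartlett and Mendelson, 2006). It is normally an assumption on the data. Riou et al. (2025) discovered that for the Gibbs algorithm it holds across tasks in every environment. Their proof starts from the closed form of the Gibbs objective. This leaves a question that does not seem to have been raised:

> Is Bernstein's condition at the meta level a general effect of regularizing towards a prior, or is it specific to Bayes' rule? For which divergences does it hold?

One could expect a general effect, since all smooth $f$-divergences agree with a multiple of KL to second order. The answer is much more rigid. It is summarized below, where $n$ is the sample size of a task and $\alpha$ is the inverse temperature.

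| Divergence | Bernstein's condition | Cost of learning the prior |
|---|---|---|
| KL, Rényi of order in $(0,1)$, mixtures of these with total weight $\kappa<\infty$ | always holds | $\asymp \kappa/(\alpha nT)$ |
| any other $f$-divergence, for $\alpha n$ large enough | fails | $\asymp 1/\sqrt T$ |
| additive, with some weight on an order above one | fails | $\asymp 1/\sqrt T$ |
| any remaining additive divergence | no dimension-free constant | $\gg 1/T$ |
| square root of KL | fails | $\asymp 1/\sqrt T$ |

The cost is measured on the PAC-Bayes objective, which is the loss to which the condition of Riou et al. refers. The constants in the slow rates may depend on $\alpha n$.

**Overview of the paper:**

- In Section 3, we define Bernstein's condition and the minimax cost for a general divergence.
- In Section 4, we show that one constant governs both, and we classify $f$-divergences and additive divergences.
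- In Section 5, we apply these results to standard objectives. We also show that KL is the smallest additive divergence that gives both the usual bound within tasks and fast rates across tasks.
- In Section 6, we discuss related work.

## 3. Problem Definition and Notations

Let $\Theta$ be a finite decision space and $\ell:\mathcal Z\times\Theta\to[0,C]$ a loss. Infinite spaces are covered by Remark 8. Let $\mathcal P(\Theta)$ be the set of distributions on $\Theta$, and write $\rho[r]=\mathbb E_{\theta\sim\rho}[r(\theta)]$.

Tasks $P_1,\dots,P_T$ are drawn independently from a meta distribution. Task $t$ has risk $R_{P_t}(\theta)=\mathbb E_{Z\sim P_t}[\ell(Z,\theta)]$ and provides $n$ independent observations, with empirical risk $\hat R_t\in[0,C]^\Theta$.

Fix $\alpha>0$ and put $\lambda=\alpha n$. Given a divergence $D$ and a prior $\pi$, the posterior of task $t$ attains the minimum in
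$$
L(\pi,r)=\min_{\rho\in\mathcal P(\Theta)}\Big\{\rho[r]+\frac{D(\rho\Vert\pi)}{\lambda}\Big\} \tag{1}
$$
for $r=\hat R_t$. For $D=\mathrm{KL}$, $L(\pi,\hat R_t)$ is the quantity $\hat{\mathcal R}_t(\rho_t(\pi,\alpha),\pi,\alpha)$ of Riou et al.

We call the law $Q$ of $\hat R_t$ the *environment*, and we set
$$
L_Q(\pi)=\mathbb E_{r\sim Q}[L(\pi,r)],\qquad V(Q)=\min_\pi L_Q(\pi).
$$
Every law on $[0,C]^\Theta$ is an environment: take $\mathcal Z=[0,C]^\Theta$, $\ell(z,\theta)=z(\theta)$, and tasks that are Dirac masses. The data of such a task reduce to $\hat R_t$. These tasks are noiseless, and they satisfy the within-task Bernstein condition with constant $C$. All our lower bounds hold for them.

### 3.1 Assumptions on the divergence and Bernstein's condition

The following assumption is in force throughout.

**Assumption 1.** *On each finite set, $D$ takes values in $[0,\infty]$, is jointly lower semicontinuous, and vanishes exactly when $\rho=\pi$. It satisfies the data processing inequality for Markov kernels between finite sets.*

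Then $L$ takes values in $[0,C]$, is lower semicontinuous in $\pi$ and is Lipschitz in $r$. All the minima above are attained.

A minimizer in (1) satisfies $D(\rho\Vert\pi)\le\lambda\max r$. By compactness and lower semicontinuity, minimizers therefore tend to $\pi$ when $r\to0$. A minimizer also satisfies $\rho[r]\le L(\pi,r)\le\pi[r]$, so
$$
\lim_{\varepsilon\downarrow0}\frac{L(\pi,\varepsilon r)}{\varepsilon}=\pi[r]. \tag{2}
$$

*Bernstein's condition at the meta level* holds in $Q$ with constant $c$ if some minimizer $\pi^*$ of $L_Q$ satisfies
$$
\mathbb E_Q\big[(L(\pi,r)-L(\pi^*,r))^2\big]\le c\,\big(L_Q(\pi)-L_Q(\pi^*)\big)\quad\text{for all }\pi .
$$
Let $c^*(\Theta)\in[0,\infty]$ be the infimum of the constants that are valid in every environment, and let $c^*=\sup_\Theta c^*(\Theta)$. We say that $D$ *meets Bernstein* if $c^*<\infty$ for every $\lambda>0$.

### 3.2 The Cost of Learning the Prior

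The simplest meta-learning problem is to do as well as the better of two given priors. Its minimax cost is
$$
\mathrm{Cost}_T(\Theta)=\sup_{\pi_1,\pi_2}\ \inf_{\hat\pi}\ \sup_Q\Big\{\mathbb E[L_Q(\hat\pi)]-\min_{j=1,2}L_Q(\pi_j)\Big\},
\qquad \mathrm{Cost}_T=\sup_\Theta\mathrm{Cost}_T(\Theta).
$$
Here $\hat\pi$ is any randomized function of $\hat R_1,\dots,\hat R_T$, and it may take any value in $\mathcal P(\Theta)$. Lower bounds on this cost also apply to the harder problem of competing with the best of all priors.

Choosing the empirically better prior loses at most the estimation error of $L_Q(\pi_1)-L_Q(\pi_2)$. Hence, for every divergence,
$$
\mathrm{Cost}_T\le C/\sqrt T. \tag{3}
$$
For a given $\lambda$, we say that $D$ is *slow* if there are a finite set $\Theta$ and $\gamma>0$ such that $\mathrm{Cost}_T(\Theta)\ge\gamma/\sqrt T$ for all $T\ge1$.

## 4. Main Results

### 4.1 Bernstein's condition and the chain rule

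We say that $D$ satisfies the *chain rule with constant $\kappa$* if
$$
D\Big(\sum_jv_j\rho_j\,\Big\Vert\,\sum_jw_j\pi_j\Big)\le\sum_jv_jD(\rho_j\Vert\pi_j)+\kappa\,\mathrm{KL}(v\Vert w) \tag{4}
$$
for all probability vectors $v,w$ and all distributions $\rho_j,\pi_j$.

Bounded losses only reveal part of a divergence, namely
$$
\bar D(\rho\Vert\pi)=\lambda\sup_{r\in[0,C]^\Theta}\{L(\pi,r)-\rho[r]\}.
$$
Indeed $\bar D\le D$, and replacing $D$ by $\bar D$ in (1) does not change $L$.

Let $K(\Theta)\in[0,\infty]$ be the infimum of the $k>0$ such that $\pi\mapsto e^{-L(\pi,r)/k}$ is concave for every $r$. Put $K=\sup_\Theta K(\Theta)$.

**Theorem 1.** *For every finite $\Theta$, the following hold.*

*(i) $\lambda K(\Theta)$ is the infimum of the $\kappa>0$ for which $\bar D$ satisfies (4). If $D$ itself satisfies (4) with some $\kappa>0$, then $\lambda K(\Theta)\le\kappa$.*

*(ii) $2K(\Theta)\le c^*(\Theta)\le 2K(\Theta)+C$.*

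*(iii) $\mathrm{Cost}_T(\Theta)\le \dfrac{K(\Theta)\log2}{T+1}$ for all $T$, and $\displaystyle\liminf_{T\to\infty}T\,\mathrm{Cost}_T(\Theta)\ge\frac{K(\Theta)}{32}$.*

Thus the rate $1/T$ is attainable on $\Theta$ if and only if Bernstein's condition holds there with a constant independent of the environment.

The proof studies the curvature of the concave function $V$. Let $Q$ have finite support, and let $\xi$ be a function of $r$ with $|\xi|\le1$ and $\mathbb E_Q[\xi]=0$. Put
$$
Q_\pm=(1\pm\xi)Q,\qquad \Gamma(Q,\xi)=2V(Q)-V(Q_+)-V(Q_-)\ge0 .
$$
By concavity, $\Gamma(Q,\delta\xi)/\delta$ is nondecreasing in $\delta\in(0,1]$. We say that $V$ has a *kink* if its limit as $\delta\downarrow0$ is positive for some $(Q,\xi)$. The next two lemmas are proved in Appendix B.

**Lemma 2.** *If $\mathbb E_Q[\xi^2]\le1/(4T)$, then $\mathrm{Cost}_T(\Theta)\ge\Gamma(Q,\xi)/8$. If Bernstein's condition holds in $Q$ with constant $c$, then $\Gamma(Q,\xi)\le c\,\mathbb E_Q[\xi^2]/2$.*

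**Lemma 3.** *Assume that $V$ has no kink. Let $b:[0,C]^\Theta\to\mathbb R$ satisfy $V(Q)\le\mathbb E_Q[b]$ for every finitely supported $Q$. Let $\nu\in\mathcal P(\Theta)$ be such that $b(\varepsilon r)/\varepsilon\to\nu[r]$ as $\varepsilon\downarrow0$, for every $r$. Then $L(\nu,r)\le b(r)$ for every $r$.*

**Proof of Theorem 1.** *Part (i).* By the Donsker–Varadhan formula, $e^{-L(\cdot,r)/k}$ is concave if and only if
$$
L\Big(\sum_jw_j\pi_j,r\Big)\le\sum_jv_jL(\pi_j,r)+k\,\mathrm{KL}(v\Vert w)\quad\text{for all }v,w,(\pi_j). \tag{5}
$$
In particular, concavity holds for every $k>K(\Theta)$.

If $D$ or $\bar D$ satisfies (4) with $\kappa=\lambda k$, we obtain (5) by taking for $\rho_j$ a minimizer for $(\pi_j,r)$. Conversely, subtract $\sum_jv_j\rho_j[r]$ from (5) and take the supremum over $r$. This gives (4) for $\bar D$.

*Upper bounds.* Let $k>K(\Theta)$, let $\pi^*$ minimize $L_Q$, and put $\Delta=L(\pi,r)-L(\pi^*,r)$. For $s\in(0,1)$,
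$$
0\le L_Q((1-s)\pi^*+s\pi)-L_Q(\pi^*)\le-k\,\mathbb E_Q\log\big(1-s+se^{-\Delta/k}\big).
$$
Dividing by $s$ and letting $s\downarrow0$ gives $\mathbb E_Q[e^{-\Delta/k}]\le1$. We have $\Delta\le C$ and $e^{-x}-1+x\ge x^2/(2+\max(x,0))$ for all real $x$. Hence $\mathbb E_Q[\Delta^2]\le(2k+C)\,\mathbb E_Q[\Delta]$.

For the cost, we use the progressive mixture rule (Catoni, 2004; Juditsky et al., 2008). Given a prior on priors $\Lambda$, let
$$
\Pi_t(d\pi)\propto \exp\Big(-\frac1k\sum_{i\le t}L(\pi,\hat R_i)\Big)\Lambda(d\pi),\qquad
\bar\pi_t=\mathbb E_{\Pi_t}[\pi],\qquad
\hat\pi=\frac1{T+1}\sum_{t=0}^T\bar\pi_t .
$$
By Jensen's inequality, $L(\bar\pi_t,\hat R_{t+1})\le-k\log\mathbb E_{\Pi_t}[e^{-L(\pi,\hat R_{t+1})/k}]$, where $\hat R_{T+1}$ comes from a fresh task. The right-hand sides telescope. The Donsker–Varadhan formula and the convexity of $L_Q$ give
$$
\mathbb E[L_Q(\hat\pi)]\le\inf_\Pi\Big\{\mathbb E_{\pi\sim\Pi}[L_Q(\pi)]+\frac{k\,\mathrm{KL}(\Pi\Vert\Lambda)}{T+1}\Big\}. \tag{6}
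$$
Take $\Lambda$ uniform on $\{\pi_1,\pi_2\}$. Letting $k\downarrow K(\Theta)$ proves both upper bounds.

*Lower bounds.* Let $k>0$ exceed either $c^*(\Theta)/2$ or $32\liminf_T T\,\mathrm{Cost}_T(\Theta)$. We must show that $K(\Theta)\le k$. In both cases, Lemma 2 gives
$$
\liminf_{\delta\downarrow0}\frac{\Gamma(Q,\delta\xi)}{\delta^2}\le k\,\mathbb E_Q[\xi^2]\quad\text{for all }(Q,\xi). \tag{7}
$$
In the second case, take $\delta^2=1/(4T\,\mathbb E_Q[\xi^2])$. In particular, $V$ has no kink.

Fix distinct $r_1,\dots,r_m$ and identify environments supported on them with probability vectors $p$. Let $H$ be the Shannon entropy. Its second derivative at $p$ in the direction $(p_i\xi_i)_i$ is $-\sum_ip_i\xi_i^2$. By (7) and Schwarz's criterion (Appendix A), $V-kH$ is convex on the open simplex.

Fix priors $\pi_j$ and a probability vector $w$ with positive entries, and define
$$
b(r)=-k\log\sum_jw_je^{-L(\pi_j,r)/k},\qquad v_{ij}=w_je^{(b(r_i)-L(\pi_j,r_i))/k}.
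$$
Then $\sum_jv_{ij}=1$ and $b(r_i)=\sum_jv_{ij}\{L(\pi_j,r_i)+k\log(v_{ij}/w_j)\}$.

For $p$ in the open simplex, let $\bar v_j=\sum_ip_iv_{ij}$ and $p^j_i=p_iv_{ij}/\bar v_j$, so that $p=\sum_j\bar v_jp^j$. We obtain
$$
\begin{aligned}
\sum_ip_ib(r_i)&=\sum_j\bar v_j\big\{L_{p^j}(\pi_j)+k\,\mathrm{KL}(p^j\Vert p)\big\}+k\,\mathrm{KL}(\bar v\Vert w)\\
&\ge\sum_j\bar v_j\big\{V(p^j)-kH(p^j)\big\}+kH(p)\ \ge\ V(p).
\end{aligned}
$$
By (2), Lemma 3 applies with $\nu=\sum_jw_j\pi_j$. Its conclusion is the concavity of $e^{-L(\cdot,r)/k}$. ∎

### 4.2 Three Sources of Slow Rates

For $r\in[0,C]^N$, let $\Phi(r)$ be the value of (1) under the uniform prior on $N$ points. Write $r^0\oplus r^1$ for the concatenation of two vectors. The following lemma is proved in Appendix C.

**Lemma 4.**

*(i) If $L(\cdot,r)$ is not convex for some $r\in[0,C]^\Theta$, then $D$ is slow on $\Theta$.*

*(ii) Let $r^0,r^1\in[0,C]^N$ and $y_0\ne y_1$ satisfy*
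$$
\Phi(r^0)\le y_0,\qquad\Phi(r^1)\le y_1,\qquad\Phi(r^0\oplus r^1)\ge\frac{y_0+y_1}2 .
$$
*Then $D$ is slow on a set $\Theta$ of $2N$ points. If $L$ is convex in the prior on this set, then $\mathrm{Cost}_T(\Theta)\ge|y_0-y_1|/(16\sqrt T)$.*

*(iii) Let $\pi$ be uniform on $N$ points, and let $h\pi$ be a minimizer in (1). If $h_i=h_j>0$ and $r_i\neq r_j$ for some $i,j$, then $D$ is slow on $2N$ points.*

### 4.3 Classification of $f$-Divergences

Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(1)=0$, and not affine on any neighbourhood of $1$. Let $I_f(\rho\Vert\pi)=\sum_\theta\pi(\theta)f(\rho(\theta)/\pi(\theta))$, with the usual lower semicontinuous extension to zero masses. Then $I_f$ is jointly convex and satisfies Assumption 1. It equals $\kappa\,\mathrm{KL}$ when
$$
f(x)=\kappa x\log x+\beta(1-x). \tag{8}
$$

**Theorem 5.** *The divergence $I_f$ meets Bernstein if and only if it is a positive multiple of KL. Otherwise, there are a finite set $\Theta$ and $\gamma,\lambda_0>0$ such that*
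$$
\mathrm{Cost}_T(\Theta)\ge\frac{\gamma}{\lambda\sqrt T}\qquad\text{for all }\lambda\ge\lambda_0\text{ and }T\ge1 .
$$
*If $f$ is not of the form (8) on any neighbourhood of $1$, then $I_f$ is slow for every $\lambda>0$.*

No smoothness is assumed. The last sentence covers the $\chi^2$, squared Hellinger, total variation, Jensen–Shannon and reverse KL divergences.

**Proof.** For $D=\kappa\,\mathrm{KL}$, the function $e^{-\lambda L(\pi,r)/\kappa}=\pi[e^{-\lambda r/\kappa}]$ is affine in $\pi$. So $D$ meets Bernstein, by Theorem 1.

For a general $f$, let $f'$ be the right derivative and put
$$
\psi(x)=f(x)-xf'(x)=\min_{y\ge0}\{f(y)-yf'(x)\}.
$$
This function is nonincreasing. Let $h\in(0,\infty)^N$ have mean one, put $M=f'(\max h)$, and assume that
$$
M-f'(\min h)\le\lambda C. \tag{9}
$$
Let $g$ be a vector of any length, with mean one and entries in $[\min h,\max h]$. The vector $r^g=(M-f'(g))/\lambda$ has entries in $[0,C]$. Under the uniform prior, $\lambda$ times the objective of a posterior with density $y$ is $M$ plus the mean of $f(y_i)-y_if'(g_i)$. The density $y=g$ minimizes every term, so
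$$
\lambda\Phi(r^g)=M+\operatorname{mean}_i\psi(g_i).
$$
Apply this to $g=h$, to $g=\mathbf 1=(1,\dots,1)$ and to $g=h\oplus\mathbf 1$. We get $\Phi(r^h\oplus r^{\mathbf 1})=\frac12(\Phi(r^h)+\Phi(r^{\mathbf 1}))$. Since $I_f$ is jointly convex, $L$ is convex in the prior. Lemma 4(ii) gives, on $2N$ points,
$$
\mathrm{Cost}_T(\Theta)\ge\frac{|G(h)|}{16\lambda\sqrt T},\qquad G(h)=\frac1N\sum_{i}\psi(h_i)-\psi(1). \tag{10}
$$

Let $J\subseteq(0,\infty)$ be an open interval containing $1$. Suppose that $G(h)=0$ for every mean-one vector $h$ with entries in $J$. We show that $f$ has the form (8) on $J$.

Take positive rationals $x,y$ with $1+x,1-y\in J$, and positive integers $k,l$ with $kx=ly$. The vector with $k$ entries $1+x$ and $l$ entries $1-y$ has mean one. Therefore
$$
\frac{\psi(1+x)-\psi(1)}{x}=\frac{\psi(1-y)-\psi(1)}{-y}.
$$
So $\psi$ is affine on the rationals of $J$, and on all of $J$ by monotonicity. Write $\psi(x)=\beta-\kappa x$. Then $f'=(f-\psi)/x$ is continuous on $J$, and $(f(x)/x)'=\kappa/x-\beta/x^2$. Integrating with $f(1)=0$ gives (8).

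If $I_f$ is not a multiple of KL, the case $J=(0,\infty)$ provides $h$ with $G(h)\ne0$. Condition (9) holds for all large $\lambda$, and (10) is the announced bound. By Theorem 1, $I_f$ does not meet Bernstein.

For the last claim, fix $\lambda$. If $f$ is differentiable at $1$, choose $J$ so small that (9) holds for all vectors with entries in $J$, and argue as above. Otherwise $I_f$ dominates a positive multiple of the total variation distance. For the uniform prior on two points and a small nonconstant $r$, the minimizer is then $h=\mathbf 1$, and Lemma 4(iii) applies. ∎

### 4.4 Classification of Additive Divergences

For $a\in(0,\infty)\setminus\{1\}$, the Rényi divergence of order $a$ is
$$
D_a(\rho\Vert\pi)=\frac1{a-1}\log\sum_\theta\rho(\theta)^a\pi(\theta)^{1-a}.
$$
Its limiting cases are $D_1=\mathrm{KL}$ and $D_\infty(\rho\Vert\pi)=\log\max(\rho/\pi)$.

We call $D$ *additive* if, besides Assumption 1, it is defined on all Polish spaces and has the following properties there:

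- it is nonnegative, vanishes on the diagonal, and does not increase under measurable maps;
- $D(\rho_1\otimes\rho_2\Vert\pi_1\otimes\pi_2)=D(\rho_1\Vert\pi_1)+D(\rho_2\Vert\pi_2)$;
- it is finite whenever $h=d\rho/d\pi$ is bounded away from $0$ and $\infty$.

By a theorem of Mu et al. (2021), recalled in Appendix A, such a divergence is given on these pairs by
$$
D(\rho\Vert\pi)=\int_{\mathbb R}B_a(\rho\Vert\pi)\,\mu(da)+b_+D_\infty(\rho\Vert\pi)+b_-D_\infty(\pi\Vert\rho),
\qquad B_a(\rho\Vert\pi)=\frac{\log\pi[h^a]}{a(a-1)}. \tag{11}
$$
Here $\mu$ is a locally finite nonnegative measure and $b_\pm\ge0$. By continuity, $B_1=\mathrm{KL}(\rho\Vert\pi)$ and $B_0=\mathrm{KL}(\pi\Vert\rho)$. Define
$$
\kappa(D)=\sup\frac{D(\rho\Vert\pi)}{\mathrm{KL}(\rho\Vert\pi)},
$$
where the supremum is over pairs on finite sets with $0<\mathrm{KL}(\rho\Vert\pi)<\infty$.

**Theorem 6.** *Let $D$ be additive. For all $\lambda>0$ and $C>0$,*
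$$
K=\frac{\kappa(D)}{\lambda}.
$$
*Moreover, the following hold.*

*(a) If $D=\int_{(0,1]}D_a\,m(da)$ for a finite measure $m$, then $\kappa(D)=m((0,1])$. The divergence meets Bernstein, and*
$$
\frac{2\kappa(D)}{\lambda}\le c^*\le C+\frac{2\kappa(D)}{\lambda},\qquad
\frac{\kappa(D)}{32\lambda}\le\liminf_{T\to\infty}T\,\mathrm{Cost}_T\le\sup_T T\,\mathrm{Cost}_T\le\frac{\kappa(D)\log2}{\lambda}.
$$

*(b) If $D$ is not of this form, then $\kappa(D)=c^*=\infty$ and $T\,\mathrm{Cost}_T\to\infty$.*

*(c) If $\mu(\mathbb R\setminus[0,1])>0$ or $b_++b_->0$, then $D$ is slow.*

The proof is in Appendix D. An additive divergence thus meets Bernstein exactly when a multiple of KL dominates it. The cost for $D_a$ has the same order for all $a\le1$, and jumps to $1/\sqrt T$ for every $a>1$. Any positive weight on orders above one causes this jump, whatever the weight on the other orders.

Domination by KL is not sufficient without additivity. The squared Hellinger distance is dominated by KL, and is an increasing function of $D_{1/2}$, yet it is slow by Theorem 5.

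**Remark 7.** Case (b) contains divergences that are not slow. Take $D=\int_0^1D_a\,da/a$. For $T\ge2$, let $L'$ be the objective of $D'=\int_{1/T}^1D_a\,da/a$, so that $\kappa(D')=\log T$.

Replace a minimizer $\rho$ for $D'$ by $(1-1/T)\rho+\pi/T$. By data processing, this does not increase $D'$. By (13) below, the omitted orders contribute at most $2\log T/T$. Hence $0\le L-L'\le(C+2\lambda^{-1}\log T)/T$, and part (a) applied to $D'$ gives
$$
\mathrm{Cost}_T\le\frac{C+3\lambda^{-1}\log T}{T},\qquad\text{while}\quad T\,\mathrm{Cost}_T\to\infty .
$$

**Open Question 1.** *What is the order of $\mathrm{Cost}_T$ when $b_\pm=0$, $\mu$ is carried by $[0,1]$ and $\int\mu(da)/a=\infty$?*

**Remark 8.** The lower bounds extend to larger spaces such as $\mathbb R^d$, provided that $D$ satisfies data processing for Markov kernels there. If $\tau$ is a measurable map onto a finite set, then $L(\pi,r\circ\tau)=L(\pi\circ\tau^{-1},r)$. To see this, apply data processing to $\tau$ and to the kernel $i\mapsto\pi(\cdot\mid\tau=i)$.

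In the other direction, the proofs of (4) for Rényi mixtures and of the constant $C+2\kappa(D)/\lambda$ do not use finiteness. They apply on any space, whenever an optimal prior exists.

## 5. Applications of the Main Results

### 5.1 Learning the Prior with the $\chi^2$ Divergence

The lower bound in Theorem 5 decreases with $n$. For the $\chi^2$ divergence, larger tasks do not help at all.

**Proposition 9.** *Let $f(x)=(x-1)^2$. If $\alpha n\ge4/C$, then for all $T\ge1$,*
$$
\frac{C}{96\sqrt T}\le\mathrm{Cost}_T\le\frac{C}{\sqrt T}.
$$

For comparison, the cost with KL is at most $\log2/(\alpha nT)$.

**Proof.** Here $\psi(x)=1-x^2$. Since $f(0)$ and $f'(0)$ are finite, the proof of (10) allows $h$ to have zero entries. Take $N=\lfloor\lambda C/2\rfloor\ge2$ and $h=(N,0,\dots,0)$. Then (9) holds, and
$$
\frac{|G(h)|}{\lambda}=\frac{N-1}{\lambda}\ge\frac{C(N-1)}{2(N+1)}\ge\frac C6 .
$$
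The claim follows from (10) and (3). ∎

### 5.2 Learning the Prior with Square-Root Bounds

Many PAC-Bayes bounds involve a concave function $g$ of a divergence. Up to additive and multiplicative constants, McAllester's bound uses $g(x)=\sqrt{x+x_0}-\sqrt{x_0}$ with KL, for some $x_0\ge0$. The objective of Amit and Meir (2018) is built on this bound. The bounds of Alquier and Guedj (2018) use $g(x)=(1+x)^{1/p}-1$ with $f(x)=x^p-1$ and $p>1$.

**Proposition 10.** *Let $f$ be strictly convex with $f(1)=0$. Let $g$ be continuous, increasing and strictly concave on $[0,\infty)$, with $g(0)=0$ and $g(\infty)=\lim_{x\to\infty}g(x)$. For every $\lambda>0$, the divergence $g\circ I_f$ is slow on a set of at most six points.*

**Proof.** Let $\pi$ be uniform on three points. Take $r$ with distinct entries, and so small that a minimizer $h\pi$ has $h>0$. If two entries of $h$ coincide, Lemma 4(iii) applies.

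Otherwise, choose $u\ne0$ with $\pi[u]=\pi[uh]=0$. The three points $(h_i,f(h_i))$ are not collinear, so $\pi[uf(h)]\ne0$. For small $|s|$, both $\pi_s=(1+su)\pi$ and $h\pi_s$ are probability distributions, and
$$
L(\pi_s,r)\le\pi_s[hr]+\lambda^{-1}g\big(\pi_s[f(h)]\big),
$$
with equality at $s=0$. The right-hand side is strictly concave in $s$. Hence $L(\cdot,r)$ is not convex, and Lemma 4(i) applies. ∎

### 5.3 Divergences that Work at Both Levels

The objective $L$ is useful because it controls the risk. For KL, the Donsker–Varadhan formula and Hoeffding's lemma give the classical bound (see Alquier, 2024)
$$
\mathbb E\big[\rho_t[R_{P_t}]\big]\le\mathbb E\big[L(\pi,\hat R_t)\big]+\frac{\alpha C^2}{8}. \tag{12}
$$
Here $\rho_t$ is the posterior, and expectations are over the sample of task $t$. We call $D$ *valid* if (12) holds for all $n$ and $\alpha$, all finite $\Theta$, all losses with values in $[0,C]$, all tasks and all priors.

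**Proposition 11.** *An additive divergence is valid and meets Bernstein if and only if*
$$
D=\mathrm{KL}+\int_{(0,1]}D_a\,m'(da)
$$
*for a finite nonnegative measure $m'$. Among these divergences, KL has the smallest objective $L$, and it is the only one with the smallest constant $K=1/\lambda$.*

**Proof.** For KL, the bound behind (12) holds for every data-dependent posterior. So every $D\ge\mathrm{KL}$ is valid. By Theorem 6, it remains to show that a valid $D=\int_{(0,1]}D_a\,m(da)$, with $m$ finite, has $m(\{1\})\ge1$.

Fix $x\in(0,1/2)$ and $\alpha=4x/C$. Let $I(x)$ be the KL divergence from the Bernoulli law of parameter $1/2-x$ to the fair one, and fix $I>I(x)$. Take $|\Theta|=\lceil e^{nI}\rceil$ and $\pi$ uniform. Let the losses of the different $\theta$ be independent and uniform on $\{0,C\}$, so that $R_{P_t}\equiv C/2$.

For each $\theta$, the event $\hat R_t(\theta)\le C(1/2-x)$ has probability $e^{-nI(x)+o(n)}$. These events are independent, so an empirical risk minimizer $\hat\theta$ satisfies this inequality with probability tending to one.

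Take $\rho=(1-s)\delta_{\hat\theta}+s\pi$ with $s\in(0,1)$. We have $D_a(\rho\Vert\pi)\le\log|\Theta|$ for all $a\le1$. For $a<1$, (13) bounds $D_a(\rho\Vert\pi)$ independently of $n$. By dominated convergence, $\limsup_nD(\rho\Vert\pi)/n\le m(\{1\})I$. Letting $n\to\infty$ in (12) gives
$$
\frac C2\le C\Big(\frac12-x\Big)+sC+\frac{C\,m(\{1\})\,I}{4x}+\frac{Cx}{2}.
$$
Let $s\downarrow0$ and $I\downarrow I(x)$. We get $m(\{1\})\ge2x^2/I(x)$, which tends to $1$ as $x\downarrow0$. ∎

## 6. Discussion

**Fast rates and mixability.** Theorem 1 builds on the general theory of fast rates. That exp-concavity yields Bernstein's condition for bounded losses is known (van Erven et al., 2015; Mehta, 2017), and so is the bound (6). The link between mixability and the curvature of the Bayes risk relative to the entropy is due to van Erven et al. (2012), and our use of $V-kH$ follows their idea. Audibert (2009) derives lower bounds from the same curvature. The connection between multiple minimizers and slow rates goes back to Lee et al. (1998); see also Mehta and Williamson (2014).

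The additional step in our setting is Lemma 3. Mixability provides some prior that does as well as a mixture of priors. Tasks with very small losses force this prior to be the mixture itself. This turns the statistical question into the inequality (4) on the divergence.

**Comparison to Riou et al. (2025).** Their result is the case $D=\mathrm{KL}$. Theorem 6 extends it to all Rényi mixtures of order at most one and finite weight. Theorems 5 and 6 show that it extends no further in either family. For KL, the first version of their paper states the constant $8eC$. We obtain $2/(\alpha n)\le c^*\le C+2/(\alpha n)$, so a constant depending only on $C$ requires $\alpha n$ to be bounded below.

Our lower bounds concern the objective $L$, compared exactly with its value at the best prior. They do not rule out bounds on the prediction risk with a leading constant larger than one. Other PAC-Bayes analyses of meta-learning, such as Rezazadeh (2022) and Zakerinia and Lampert (2025), give upper bounds with KL complexity terms. We know of no earlier result that relates the rate in $T$ to the choice of divergence.

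**Comparison to Lacker (2018) and other characterizations of KL.** For an $f$-divergence, $L$ is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). Lacker studies the general duality between risk measures and divergences. He relates joint convexity of the divergence to convexity in the reference measure, and shows that KL is essentially the only divergence with an exact chain rule. Condition (4) is different: it is an inequality, its last term is KL rather than $D$, and Rényi divergences of order below one satisfy it.

KL has also been singled out by coherence of updating (Bissiri et al., 2016) and by moment matching of projections (Bec et al., 2026). Theorem 5 singles it out by a minimax rate.

**Comparison to Mu et al. (2021).** The representation (11) is theirs, and is the only deep external result that we use. Our contribution is to determine which representing measures give fast rates, and to compute the constant $K$ exactly.

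## 7. Conclusion and open problems

Bernstein's condition at the meta level is equivalent to a chain rule, and it is necessary for learning the prior at the rate $1/T$. It characterizes KL among $f$-divergences, and Rényi mixtures of order at most one among additive divergences. Besides Open Question 1, it remains to study penalties without data processing, such as general Bregman divergences. It is also open how the choice of divergence affects the minimax rate for the prediction risk itself.

## Appendix A. Some Useful Formulas

**Donsker–Varadhan formula.** For a bounded function $y$ and $k>0$, we have $-k\log w[e^{-y/k}]=\min_v\{v[y]+k\,\mathrm{KL}(v\Vert w)\}$.

**Le Cam's inequality** (Tsybakov, 2009, Lemma 2.3). For probability vectors $p,q$, we have $\sum_i\min(p_i,q_i)\ge\frac12\big(\sum_i\sqrt{p_iq_i}\big)^2$.

**Schwarz's criterion.** A continuous function $F$ on an open interval is convex if, at every $x$,
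$$
\limsup_{\delta\downarrow0}\frac{F(x+\delta)+F(x-\delta)-2F(x)}{\delta^2}\ge0 .
$$
Indeed, for $\eta>0$, the function $F(x)+\eta x^2$ minus an affine function then has no local maximum.

**Hermite–Genocchi formula.** The divided difference of $x\mapsto e^{ax}$ at distinct points $x_0,\dots,x_j$ equals $\frac{a^j}{j!}\mathbb E[e^{a\sum_iS_ix_i}]$, where $S$ is uniform on the simplex.

**Rényi divergences** (van Erven and Harremoës, 2014). Each $D_a$ with $a>0$ satisfies Assumption 1, and $D_a$ is nondecreasing in $a$. If $0<a<1$ and $\rho\ge s\pi$, then $\sum\rho^a\pi^{1-a}\ge s^a$, so
$$
D_a(\rho\Vert\pi)\le\frac a{1-a}\log\frac1s. \tag{13}
$$

**Representation theorem** (Mu et al., 2021, Theorem 2). Let $D$ have the three properties listed in Section 4.4. There are finite Borel measures $m_0,m_1$ on $[1/2,\infty]$ such that
$$
D(\rho\Vert\pi)=\int D_a(\rho\Vert\pi)\,m_0(da)+\int D_a(\pi\Vert\rho)\,m_1(da)
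$$
whenever $d\rho/d\pi$ is bounded away from $0$ and $\infty$. This gives (11), because $D_a(\rho\Vert\pi)=aB_a(\rho\Vert\pi)$ and $D_a(\pi\Vert\rho)=aB_{1-a}(\rho\Vert\pi)$ for finite $a$.

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Take as the two given priors a minimizer of $L_{Q_+}$ and a minimizer of $L_{Q_-}$. For any $\pi$, the two regrets $L_{Q_\pm}(\pi)-V(Q_\pm)$ are nonnegative. Their sum is $2L_Q(\pi)-V(Q_+)-V(Q_-)\ge\Gamma(Q,\xi)$.

The Hellinger affinity of $Q_+$ and $Q_-$ is $\mathbb E_Q\sqrt{1-\xi^2}\ge1-1/(4T)$. By Le Cam's inequality, the common mass of $Q_+^{\otimes T}$ and $Q_-^{\otimes T}$ is at least $\frac12(1-\frac1{4T})^{2T}\ge\frac14$. So the two expected regrets of any meta-learner sum to at least $\Gamma(Q,\xi)/4$. This proves the first claim.

For the second, we may assume $c>0$. With $\Delta=L(\pi,r)-L(\pi^*,r)$,
$$
\mathbb E_{Q_\pm}[\Delta]\ge\frac{\mathbb E_Q[\Delta^2]}c-\sqrt{\mathbb E_Q[\xi^2]\,\mathbb E_Q[\Delta^2]}\ge-\frac c4\,\mathbb E_Q[\xi^2].
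$$
Thus $V(Q_\pm)\ge L_{Q_\pm}(\pi^*)-c\,\mathbb E_Q[\xi^2]/4$. Adding these two inequalities concludes the proof. ∎

**Proof of Lemma 3.** Fix distinct $r_1,\dots,r_m$ and $\eta>0$. Let $p$ maximize
$$
F(p)=V(p)-\sum_ip_ib(r_i)+\eta H(p)
$$
over the simplex. By assumption, $F(p)\le\eta\log m$. Since $V$ is Lipschitz and $H$ has infinite inward slope at the boundary, $p$ is interior.

Let $\pi$ minimize $L_p$. The linear function $p'\mapsto L_{p'}(\pi)$ lies above $V$ and touches it at $p$. As $V$ has no kink, it has two-sided directional derivatives at $p$, and they agree with those of this linear function.

The first-order condition therefore says that $L(\pi,r_i)-b(r_i)-\eta\log p_i$ does not depend on $i$. Its mean under $p$ is $F(p)$. Hence
$$
L(\pi,r_i)\le b(r_i)+\eta\log m\qquad\text{for all }i .
$$

It follows that the closed sets $\{\pi:L(\pi,r)\le b(r)+\eta\}$, indexed by $r$ and $\eta>0$, have the finite intersection property. By compactness, some $\bar\pi$ satisfies $L(\bar\pi,r)\le b(r)$ for all $r$.

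Apply this inequality to $\varepsilon r$, divide by $\varepsilon$ and use (2). We get $\bar\pi[r]\le\nu[r]$ for all $r\in[0,C]^\Theta$. So $\bar\pi\le\nu$ coordinatewise, and $\bar\pi=\nu$. ∎

## Appendix C. Proof of Lemma 4

*(i)* Suppose that $V$ has no kink. By (2), Lemma 3 applies to $b=\sum_jw_jL(\pi_j,\cdot)$ and $\nu=\sum_jw_j\pi_j$. It shows that every $L(\cdot,r)$ is convex, contrary to the hypothesis. So there are $Q,\xi$ and $\gamma>0$ with $\Gamma(Q,\delta\xi)\ge\gamma\delta$ for all $\delta\in(0,1]$. Apply Lemma 2 with $\delta=1/(2\sqrt T)$.

*(ii)* Let $\Theta=\mathbb Z_2\times\mathbb Z_N$ and $r(j,i)=r^j_i$. By (i), we may assume that $L$ is convex in the prior on $\Theta$. For $\sigma=(\sigma_1,\sigma_2)\in\Theta$, put $r_\sigma=r(\cdot+\sigma)$. Let $Q$ be the law of $r_\sigma$ when $\sigma$ is uniform.

By data processing, $D$ is invariant under bijections. Hence $L_Q$ is convex and invariant under translations, so the uniform prior minimizes it. With $\bar y=(y_0+y_1)/2$,
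$$
V(Q)=\Phi(r^0\oplus r^1)\ge\bar y .
$$

Let $Q_\pm$ be the laws of $r_\sigma$ when the probability of $\sigma$ is multiplied by $1\pm\delta(-1)^{\sigma_1}$. They have the form $(1\pm\xi)Q$ with $|\xi|\le\delta$. By data processing, the uniform prior on the block $\{j\}\times\mathbb Z_N$ has objective at most $y_{j+\sigma_1}$ on $r_\sigma$. Choosing the better block gives
$$
V(Q_\pm)\le\bar y-\delta|y_0-y_1|/2 .
$$
So $\Gamma(Q,\xi)\ge\delta|y_0-y_1|$. Apply Lemma 2 with $\delta=1/(2\sqrt T)$.

*(iii)* Label the points $0,\dots,N-1$, so that $h_0=h_1>0$ and $r_0\ne r_1$. For $j\in\{0,1\}$, let $r^j$ be the vector $r$ with its first two entries both replaced by $r_j$. Using the posterior $h\pi$ gives
$$
\Phi(r^j)\le y_j:=\Phi(r)+h_0(r_j-r_{1-j})/N .
$$
Then $y_0\ne y_1$, and their mean is $\Phi(r)$.

Define $\tau(j,i)=j$ for $i\in\{0,1\}$, and $\tau(j,i)=i$ otherwise. This map sends the uniform law to the uniform law, and $r^0\oplus r^1=r\circ\tau$. Data processing gives $\Phi(r^0\oplus r^1)\ge\Phi(r)$, so (ii) applies. ∎

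## Appendix D. Proof of Theorem 6

Fix a representation (11). If $b_\pm=0$ and $\mu$ is carried by $[0,1]$, let $W=\int\mu(da)/a$, with the convention $1/0=\infty$. Otherwise, let $W=\infty$.

We prove (c), the identity $\kappa(D)=W=\lambda K$, and the fact that $D$ has the form in (a) when $W<\infty$. Conversely, a divergence of the form in (a) has the representation $\mu(da)=a\,m(da)$, for which $W=m((0,1])$. The remaining claims then follow from Theorem 1.

### D.1 Upper bounds

Assume $W<\infty$, and let $m(da)=\mu(da)/a$. Then $D=\int_{(0,1]}D_a\,m(da)$ on pairs with full support.

This identity extends to all pairs on a finite set. Mix both $\rho$ and $\pi$ with the uniform law, with weight $s$. By data processing and lower semicontinuity, $D$ and each $D_a$ increase to their values at $(\rho,\pi)$ as $s\downarrow0$. Monotone convergence gives the identity. In particular, $\kappa(D)\le W$.

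For $0<a<1$, the function $Z(\rho,\pi)=\sum_\theta\rho(\theta)^a\pi(\theta)^{1-a}$ is concave and homogeneous of degree one, hence superadditive. Assume that the right-hand side of (4) is finite, and sum over the $j$ with $v_j>0$. Jensen's inequality gives
$$
\begin{aligned}
Z\Big(\sum v_j\rho_j,\sum w_j\pi_j\Big)&\ge\sum_jv_j^aw_j^{1-a}Z(\rho_j,\pi_j)\\
&=\sum_jv_j\exp\Big\{-(1-a)\Big(D_a(\rho_j\Vert\pi_j)+\log\frac{v_j}{w_j}\Big)\Big\}\\
&\ge\exp\Big\{-(1-a)\Big(\sum_jv_jD_a(\rho_j\Vert\pi_j)+\mathrm{KL}(v\Vert w)\Big)\Big\}.
\end{aligned}
$$
So $D_a$ satisfies (4) with $\kappa=1$. For $a=1$, this is the log-sum inequality. Integrating against $m$ and using Theorem 1(i), we get $\lambda K\le W$.

### D.2 Lower bound on $\kappa(D)$

All terms in (11) are nonnegative, so Fatou's lemma applies to the two limits below.

First take $\pi=(\frac12,\frac12)$ and $\rho=(1-s,s)$, with $s\downarrow0$. Then $\mathrm{KL}\to\log2$, and $B_a\to(\log2)/a$ for $a>0$. Also $B_a\to\infty$ for $a\le0$, and $D_\infty(\pi\Vert\rho)\to\infty$.

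Next take $\pi=(1-e^{-1/s},e^{-1/s})$ with the same $\rho$. Then $\mathrm{KL}\to1$, while $D_a(\rho\Vert\pi)\to\infty$ for all $a\in(1,\infty]$.

Together, these limits give $\kappa(D)\ge W$ in every case.

### D.3 Perturbations of the prior

It remains to prove (c) and the inequality $\lambda K\ge W$. If $D$ is slow, then $K=\infty$ by Theorem 1, and both hold. We therefore assume from now on that $D$ is not slow.

Fix $N\ge1$. Let $\pi$ be uniform on $\{0,\dots,N\}$, let $r_i=\varepsilon i$, and let $\rho=h\pi$ be a minimizer in (1). As $\varepsilon\downarrow0$, we have $h\to\mathbf 1$. For small $\varepsilon$, the $h_i$ are positive, and they are pairwise distinct by Lemma 4(iii).

This already forces $b_+=b_-=0$. Indeed, for $N=1$ and $h=(1+x,1-x)$, a positive $b_+$ or $b_-$ makes the penalty at least a fixed positive multiple of $|x|$. The gain in empirical risk is at most $\varepsilon|x|$. So $x=0$ for small $\varepsilon$, and the entries of $h$ coincide.

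For $u\in\mathbb R^{N+1}$ with $\pi[u]=0$, define
$$
U(a)=\frac{\pi[uh^a]}{\pi[h^a]},\qquad\pi_s=(1+su)\pi,\qquad\rho_s=\big(1+s(u-U(1))\big)\rho .
$$
Then $U(0)=0$ and $U(1)=\rho[u]$. For small $|s|$, both $\pi_s$ and $\rho_s$ are probability distributions with full support, and
$$
\varphi(s):=\rho_s[r]+\frac{D(\rho_s\Vert\pi_s)}\lambda\ \ge\ L(\pi_s,r),\qquad\text{with equality at }s=0. \tag{14}
$$

The next lemma shows that $U$ is almost arbitrary. A perturbation of the prior can therefore act differently on the different orders in (11).

**Lemma 12.** *Let $q$ be a polynomial of degree less than $N$. One can choose $u=u_\varepsilon$ with $\pi[u]=0$ so that $U(a)\to aq(a)$ as $\varepsilon\downarrow0$, in $C^1$ on compact intervals. If $q(1)=0$, one can also ensure that $U(1)=0$.*

**Proof.** Put $x_i=\log h_i$. These points are distinct and tend to $0$. For $1\le j\le N$, consider the divided difference of $x\mapsto e^{ax}$ at $x_0,\dots,x_j$. It is a linear combination of the $h_i^a$, with coefficients that do not depend on $a$. By the Hermite–Genocchi formula, it vanishes at $a=0$ and tends to $a^j/j!$ in $C^1$ on compact intervals. In the same sense, $\pi[h^a]\to1$. Taking linear combinations proves the first claim.

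Let $\tilde u$ and $\tilde U$ correspond to the constant polynomial $1$. If $q(1)=0$, replace $u$ by $u-\tilde u\,U(1)/\tilde U(1)$. Since $U(1)/\tilde U(1)\to0$, the limit is unchanged. ∎

The functions $U(a)-aU(1)$ vanish at $0$ and $1$, and $U(0)=0$. So convergence in $C^1$ implies that, uniformly on compact intervals,
$$
\frac{U(a)}a\to q(a),\qquad\frac{U(a)-aU(1)}{a(1-a)}\to\frac{q(a)-q(1)}{1-a}. \tag{15}
$$
Here and below, quotients are extended by continuity at $a\in\{0,1\}$.

### D.4 No weight lies outside $[0,1]$

Suppose that $\mu([-A,A]\setminus[0,1])>0$ for some $A>1$. We have $|2a-1|\le1$ on $[0,1]$ and $|2a-1|>1$ outside. So there is an integer $j$ with
$$
\int_{[-A,A]}a(a-1)(2a-1)^{2j}\,\mu(da)>0 .
$$
Apply Lemma 12 with $q(a)=(a-1)(2a-1)^j$, $N=j+2$ and $U(1)=0$. By (15), we can fix $\varepsilon$ so small that
$$
S:=\int_{[-A,A]}\frac{U(a)^2}{a(a-1)}\,\mu(da)>0 .
$$
Now $\rho_s=h\pi_s$, and $\pi_s[h^a]=\pi[h^a](1+sU(a))$. Hence
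$$
\lambda\big(\varphi(s)+\varphi(-s)-2\varphi(0)\big)=\int_{\mathbb R}\frac{\log(1-s^2U(a)^2)}{a(a-1)}\,\mu(da)\le-Ss^2+O(s^4).
$$
For the inequality, we discarded the region $|a|>A$, where the integrand is nonpositive.

By (14), $L(\pi_s,r)+L(\pi_{-s},r)<2L(\pi,r)$ for small $s\ne0$. Lemma 4(i) then shows that $D$ is slow, a contradiction. So $\mu$ is carried by $[0,1]$. Together with $b_\pm=0$, this proves (c).

### D.5 The exact constant

The measure $\mu$ is now finite and carried by $[0,1]$. On distributions with full support, $B_a(\rho\Vert\pi)$ is jointly smooth in $(a,\rho,\pi)$, because its numerator is smooth and vanishes at $a=0$ and $a=1$. We may therefore differentiate under the integral in (11).

Fix a polynomial $q$, take $N>\deg q$, and let $u$ be given by Lemma 12. Since $\rho$ is an interior minimizer, its variation does not contribute to $\varphi'(0)$. The derivative of $B_a(\rho\Vert\pi_s)$ at $s=0$ is $-U(a)/a$, so
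$$
\lambda\varphi'(0)=-\int\frac{U(a)}a\,\mu(da).
$$
Next, a Taylor expansion gives
$$
\sum_\theta\rho_s(\theta)^a\pi_s(\theta)^{1-a}=\pi[h^a]\Big(1+s\big(U(a)-aU(1)\big)+\frac{s^2}2a(a-1)U(1)^2+O(s^3)\Big).
$$
As $\rho_s[r]$ is affine in $s$, it follows that
$$
\lambda\varphi''(0)=\int\Big\{U(1)^2+\frac{(U(a)-aU(1))^2}{a(1-a)}\Big\}\mu(da).
$$

Assume $K<\infty$, since otherwise there is nothing to prove, and let $k>K$. By (14) and the concavity of $e^{-L(\cdot,r)/k}$,
$$
e^{-\varphi(s)/k}+e^{-\varphi(-s)/k}\le2e^{-\varphi(0)/k}.
$$
Hence $\varphi'(0)^2\le k\,\varphi''(0)$. Letting $\varepsilon\downarrow0$ and using (15), we obtain
$$
\Big(\int q\,d\mu\Big)^2\le\lambda k\int\Big\{q(1)^2+\frac{a\,(q(a)-q(1))^2}{1-a}\Big\}\mu(da). \tag{16}
$$
This holds for every polynomial $q$, and so by density for every $q\in C^1([0,1])$.

Take $q(a)=1/(\eta+(1-\eta)a)$ with $\eta\in(0,1)$. Then $q(1)=1$ and $q(a)-1=(1-\eta)(1-a)q(a)$. The integrand on the right of (16) equals
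$$
1+(1-\eta)\,a\,q(a)\,(q(a)-1)\le q(a),
$$
because $(1-\eta)aq(a)\le1$ and $q\ge1$. So $\int q\,d\mu\le\lambda k$. As $\eta\downarrow0$, $q(a)$ increases to $1/a$, and we get $W\le\lambda k$. Letting $k\downarrow K$ completes the proof. ∎
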